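\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Short Proofs for ReLU Representations and Expansions\\ in the Central Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{K23} bounds differences of expectations in the multivariate central limit theorem by writing the test function as a mixture of ReLU functions and applying an Edgeworth expansion to each of them. We give short, self-contained proofs of both steps. The two assertions of the representation theorem become special cases of one identity, and one of its hypotheses is no longer needed. The expansion, previously deduced from the non-uniform Edgeworth theorem for distribution functions, is proved directly by Fourier inversion, with no Cram\'er term in the remainder. We also correct a factor of two and a sign.
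\end{abstract}

\section{Introduction}
For random vectors $W_n,W$ in $\R^d$ and a test function $f$, write
\[
\Delta_f(W_n,W):=|\E f(W_n)-\E f(W)|.
\]
When $W_n$ is a normalized sum and $W$ is its Gaussian limit, general bounds on $\Delta_f$ deteriorate as $d$ grows. Continuing \citet{BK23}, \citet{K23} avoids this by a reduction to one dimension. Theorem~3.1 of that paper, which we take as its main theorem,\footnote{Its other two theorems are drawn from \citet{IM88} and \citet{P95}.} represents $f$ as a mixture of the functions $x\mapsto(\ip{\omega}{x}-u)_+$ and expresses $\Delta_f$ through the errors for these functions. The companion result, Proposition~4.2 there, evaluates those errors up to a remainder that decays cubically in the threshold. We reprove both.

The known proof of the representation theorem follows \citet{KB18}, who build on \citet{B93}. It writes $e^{iz}-1-iz$ as a mixture of ReLU functions, bounds this remainder, and integrates over frequencies to get a formula for $f(x)$. The passage to a random $x=W$ is only indicated in \citet{K23}. To complete it, one needs an extra hypothesis to move the expectation inside the frequency integral, a check that the directional derivative $f'(0)[W]$ has mean zero, and a further interchange with an integral that need not converge absolutely.

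The proof of the expansion in \citet{K23} integrates the non-uniform Edgeworth expansion for distribution functions \citep[Theorem~5.18]{P95}. All the difficulty lies in that theorem. It also contributes a term that diverges for lattice laws, and \citet{K23} suggests that this term may be avoidable. Expansions of expectations without Cram\'er's condition are indeed classical \citep{GH78,Ba86,BPS98}. For the ReLU function, the closest work is that of \citet{EJ09}, who obtain the first correction from Stein's equation, the zero bias transformation and a concentration inequality; see also \citet{J09} and \citet{Jo16}. So neither the correction term nor its validity for lattice laws is new. What must be supplied in addition is the cubic decay under only four moments.

Our proofs rest on two changes. For the representation, we take the expectation at each fixed frequency, where the test function is a bounded Lipschitz cosine, and integrate over frequencies last. The remainder estimate, the extra hypothesis and the random derivative then never arise. The underlying identity is still Taylor's formula, as in \citet{KB18}; the saving is that one argument now proves the whole theorem. For the expansion the saving is larger. We treat a characteristic function and its first four derivatives together through a submultiplicative seminorm, and one use of the Cauchy--Schwarz inequality controls them at every frequency. No truncation of the summands, smoothing inequality, Stein equation or earlier limit theorem is needed.

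\paragraph{Organization.} Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:rep} states the representation, Section~\ref{sec:exp} states the expansion and its consequences, and Section~\ref{sec:disc} comments on their scope. The proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}
Throughout, $Z$ is a standard normal variable with density $\varphi$, and $C$ is an absolute constant that may change between occurrences.

\paragraph{Fourier representations.} As in \citet[Section~3.2]{K23}, we consider functions $f:\R^d\to\R$ of the form $f(x)=\int e^{i\ip{\omega}{x}}\check f(\omega)\,d\omega$, with $\check f$ integrable and possibly complex. Write $\check f=|\check f|e^{ib}$ and $\nu(d\omega)=|\check f(\omega)|\,d\omega$. Then $\nu$ is a finite measure and
\begin{equation}\label{eq:cos}
f(x)=\int_{\R^d}\cos(\ip{\omega}{x}+b(\omega))\,\nu(d\omega).
\end{equation}
By $f'(0)[x]$ we mean the derivative of $\tau\mapsto f(\tau x)$ at $\tau=0$. In particular, $f'(0)[0]=0$.

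\paragraph{A seminorm for derivatives.} For a complex function $h$ of class $C^4$ near $s\in\R$, put
\[
\|h\|_s:=\sum_{j=0}^4\frac{|h^{(j)}(s)|}{j!}.
\]
This is the usual Banach algebra norm of $C^4$, taken at one point. Leibniz's rule and then the exponential series give
\begin{equation}\label{eq:algebra}
\|h_1h_2\|_s\le\|h_1\|_s\|h_2\|_s,\qquad \|e^h-1-h\|_s\le\|h\|_s^2\,e^{\|h\|_s}.
\end{equation}

\section{Integral Representations}\label{sec:rep}
The following identity is proved in Appendix~\ref{app:rep}. Integrals in $u$ over $[0,\infty)$ are understood as $\lim_{R\to\infty}\int_0^R$.

\begin{theorem}\label{thm:rep}
Let $f$ be as in \eqref{eq:cos}, and let $W$ be an integrable random vector whose mean $x=\E W$ satisfies
\begin{equation}\label{eq:hyp}
\int_{\R^d}\min\{2|\ip{\omega}{x}|,\,|\ip{\omega}{x}|^2/2\}\,\nu(d\omega)<\infty.
\end{equation}
Then $f'(0)[x]$ and the iterated integral below exist, and
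\begin{equation}\label{eq:rep}
\E f(W)=f(0)+f'(0)[x]-\int_{\R^d}\int_0^\infty\sum_{\varepsilon=\pm1}\E(\varepsilon\ip{\omega}{W}-u)_+\cos(u+\varepsilon b(\omega))\,du\,\nu(d\omega).
\end{equation}
\end{theorem}

Both assertions of \citet[Theorem~3.1]{K23} are special cases. The constant vector $W=x$ gives the pointwise representation of $f(x)$ under \eqref{eq:hyp}, which is the hypothesis used there. For centered vectors, \eqref{eq:hyp} holds trivially. Subtracting two copies of \eqref{eq:rep} and writing
\[
D(\omega,u):=\E(\ip{\omega}{W_n}-u)_+-\E(\ip{\omega}{W}-u)_+,
\]
we obtain, whenever $\E W_n=\E W=0$,
\begin{equation}\label{eq:Delta}
\begin{split}
\Delta_f(W_n,W)&=\left|\int_{\R^d}\int_0^\infty\sum_{\varepsilon=\pm1}D(\varepsilon\omega,u)\cos(u+\varepsilon b(\omega))\,du\,\nu(d\omega)\right|\\
&\le\sum_{\varepsilon=\pm1}\int_{\R^d}\int_0^\infty|D(\varepsilon\omega,u)|\,du\,\nu(d\omega).
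\end{split}
\end{equation}
If the last expression is finite, the double integral above it converges absolutely.

For \eqref{eq:Delta}, \citet[condition~(6)]{K23} also assumes that the integral in \eqref{eq:hyp} has finite expectation at $x=W_n$ and at $x=W$. Dropping this is a real gain. For $f(x)=e^{-|x|}$ on $\R$, we have $\check f(\omega)=1/(\pi(1+\omega^2))$, so that condition fails unless $W_n=W=0$ almost surely. Formula \eqref{eq:Delta} still applies.

\paragraph{A factor of two.} The statement in \citet{K23} has the average over $\varepsilon$ where we have the sum. This is a misprint, since the proof given there also arrives at the sum. For a counterexample to the averaged version, take $d=1$, $f(x)=e^{-x^2/2}$, $W=0$, and $W_n$ uniform on $\{-1,1\}$. Then $\Delta_f=1-e^{-1/2}>0.39$. The bound in \eqref{eq:Delta} equals $1/2$, whereas the average would give $1/4$.

\section{Expansions and Applications}\label{sec:exp}
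To use \eqref{eq:Delta} for sums, one needs a univariate estimate that can be integrated over the threshold. Let $\xi_1,\dots,\xi_n$ be independent centered real random variables with finite fourth moments, whose variances $\sigma_k^2$ add up to one. Set
\[
S=\sum_{k=1}^n\xi_k,\qquad\gamma=\sum_{k=1}^n\E\xi_k^3,\qquad\delta=\sum_{k=1}^n\E\xi_k^4,
\]
and let $\Delta_{n,\mathrm{ReLU}}(t)=\E(S-t)_+-\E(Z-t)_+$. The next result is proved in Appendix~\ref{app:exp}.

\begin{theorem}\label{thm:exp}
For every $t\in\R$,
\begin{equation}\label{eq:exp}
\left|\Delta_{n,\mathrm{ReLU}}(t)-\frac{\gamma}{6}\,t\varphi(t)\right|\le\frac{C\delta}{(1+|t|)^3}.
\end{equation}
Consequently,
\begin{equation}\label{eq:expint}
\left|\int_0^\infty\Delta_{n,\mathrm{ReLU}}(t)\,dt-\frac{\gamma}{6\sqrt{2\pi}}\right|\le C\delta.
\end{equation}
\end{theorem}

\citet[Proposition~4.2]{K23} treats $\xi_k=Y_k/(\sigma\sqrt n)$ with iid $Y_k$ of variance $\sigma^2$. In that case $\gamma=\E Y_1^3/(\sigma^3\sqrt n)$ and $\delta=\E Y_1^4/(\sigma^4n)$. The bounds there have
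\[
\delta+n^6\Big(\sup_{|s|\ge\sigma^2/(12\E|Y_1|^3)}|\E e^{isY_1}|+\frac1{2n}\Big)^n
\]
in place of $\delta$, and a weight $\kappa(t)\ge(1+|t|)^{-3}/3$ in place of $(1+|t|)^{-3}$. Theorem~\ref{thm:exp} therefore contains that proposition, with one correction. The term in $\gamma$ is printed there with the opposite sign, because the expansion of $\mathbb P(S\le x)-\mathbb P(Z\le x)$ was substituted for its negative.

Several ingredients of our proof are borrowed. Obtaining non-uniform bounds from derivatives of characteristic functions is a classical idea, and \citet{Pi13a,Pi13b} uses it, with smoothing inequalities, in quick proofs of Nagaev's bound. Integrating a characteristic function over consecutive long intervals goes back to \citet{E45}. The subadditivity that we use on those intervals is familiar from \citet{H77}.

\subsection{Application to random vectors}
Let $X_1,\dots,X_n$ be iid centered vectors in $\R^d$ with finite fourth moments and covariance $\Sigma$. Put $W_n=n^{-1/2}\sum_kX_k$, $W\sim N(0,\Sigma)$, and $\sigma_\omega^2=\ip{\omega}{\Sigma\omega}$. The following consequences are proved in Appendix~\ref{app:cor}.

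\begin{corollary}\label{cor:vec}
For $f$ as in \eqref{eq:cos},
\begin{equation}\label{eq:clt}
\Delta_f(W_n,W)\le\int_{\{\sigma_\omega>0\}}\left[\frac{|\E\ip{\omega}{X_1}^3|}{3\sqrt{2\pi n}\,\sigma_\omega}+\frac{C\,\E\ip{\omega}{X_1}^4}{n\sigma_\omega^2}\right]\nu(d\omega).
\end{equation}
If $\E\ip{\omega}{X_1}^4\le L\sigma_\omega^4$ for all $\omega$, then the Euclidean norm $|\cdot|$ satisfies
\begin{equation}\label{eq:norm}
\big|\,\E|W_n|-\E|W|\,\big|\le\frac{CL}{n}\,\E|W|.
\end{equation}
\end{corollary}

Since $\E|W|\le(d\|\Sigma\|_{\mathrm{op}})^{1/2}$, inequality \eqref{eq:norm} recovers the rate $\sqrt d/n$ of \citet[Section~4.1]{K23}. It does so with no condition on the characteristic function of $X_1$.

\section{Discussion}\label{sec:disc}
Theorem~\ref{thm:rep} needs only a first moment, so \eqref{eq:Delta} applies to dependent sums and to non-Gaussian limits. Theorem~\ref{thm:exp} relies on independence, and we have not tried to obtain a good constant in it. Its order in $n$ cannot be improved: for Rademacher summands and even $n$, Stirling's formula gives
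\[
\E S_+=\frac{\sqrt n}{2^{n+1}}\binom{n}{n/2}=\frac1{\sqrt{2\pi}}\Big(1-\frac1{4n}+O(n^{-2})\Big).
\]
The proof also shows why the ReLU function is easier to handle than an indicator. Its Fourier transform decays like $s^{-2}$, so the high frequencies can be summed directly, even when the characteristic function returns to modulus one.

\appendix
\section{Proof of Theorem~\ref{thm:rep}}\label{app:rep}
Fix $\omega$, and put $b=b(\omega)$ and $U=\ip{\omega}{W}$. By Taylor's formula, the function
\[
h_R(z)=\cos b-z\sin b-\int_0^R\sum_{\varepsilon=\pm1}(\varepsilon z-u)_+\cos(u+\varepsilon b)\,du
\]
equals $\cos(z+b)$ on $[-R,R]$, and outside this interval it follows the tangent lines at $\pm R$. Hence $|h_R(z)|\le1+|z|$, and $\E h_R(U)\to\E\cos(U+b)$ by dominated convergence. With Fubini's theorem on $[0,R]$, this says that
\[
\E\cos(U+b)=\cos b-\ip{\omega}{x}\sin b-\int_0^\infty\sum_{\varepsilon=\pm1}\E(\varepsilon U-u)_+\cos(u+\varepsilon b)\,du.
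\]
Integrate against $\nu$. Since the cosine is bounded, \eqref{eq:cos} turns the first two terms into $\E f(W)$ and $f(0)$. The term $-\ip{\omega}{x}\sin b$ gives $f'(0)[x]$ by differentiation under the integral in \eqref{eq:cos}. This is allowed because $|z|\le1+\min\{2|z|,z^2/2\}$, so that $|\ip{\omega}{x}|$ is $\nu$-integrable by \eqref{eq:hyp}. The last term is then $\nu$-integrable as well, and \eqref{eq:rep} follows. \qed

\section{Proof of Theorem~\ref{thm:exp}}\label{app:exp}
We use the elementary bounds $|\gamma|\le\sqrt\delta$, $\sigma_k^4\le\E\xi_k^4\le\delta$, and $\E S^4\le3+\delta$. Let
\[
\mu(dx)=\mathbb P(S\in dx)-\Big(1+\frac\gamma6(x^3-3x)\Big)\varphi(x)\,dx.
\]
Since $(x^3-3x)\varphi=(x\varphi)''$, the left side of \eqref{eq:exp} is $|\int(x-t)_+\,\mu(dx)|$. The measure $\mu$ annihilates affine functions, so this also equals $|\int(t-x)_+\,\mu(dx)|$. Replacing every $\xi_k$ by $-\xi_k$ if necessary, we may assume $t\ge0$. With $v_k(s)=\E e^{is\xi_k}$, the Fourier transform $r(s)=\int e^{isx}\mu(dx)$ is
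\[
r=\psi-g(1+p),\qquad\text{where}\quad\psi=\prod_kv_k,\quad g(s)=e^{-s^2/2},\quad p(s)=\frac{\gamma(is)^3}{6}.
\]

\paragraph{Step 1: Fourier inversion.} Let $K(y)=(y-1)/y^4$ for $y\ge1$, and $K(y)=0$ otherwise. This function is continuous and integrable, and $K''$ is integrable on $(1,\infty)$. Two integrations by parts and Fourier inversion give $K(y)=\int e^{isy}\check K(s)\,ds$ with $|\check K(s)|\le C/(1+s^2)$. For $a=1+t$,
\[
a^3(x-t)_+=(1+x)^4K\Big(\frac{1+x}{a}\Big)=\int_\R(1+x)^4e^{is(1+x)}\,a\check K(as)\,ds.
\]
Integrate against $\mu$. Since $|\int(1+x)^4e^{isx}\mu(dx)|\le\sum_j\binom4j|r^{(j)}(s)|\le24\|r\|_s$, we get
\begin{equation}\label{eq:inv}
(1+t)^3\left|\int(x-t)_+\,\mu(dx)\right|\le C\int_\R\|r\|_s\,\frac{a}{1+a^2s^2}\,ds.
\end{equation}
The kernel $a/(1+a^2s^2)$ has integral $\pi$ and is at most $s^{-2}$. If $\delta\ge1$, then $\|r\|_s\le\int(1+|x|)^4\,|\mu|(dx)\le C\delta$, and \eqref{eq:exp} follows. Assume from now on that $\delta<1$, and put $T=\delta^{-1/2}$.

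\paragraph{Step 2: a bound at all frequencies.} Let $q_k=1-|v_k|^2$ and $Q=\sum_kq_k$. Then $|v_k|\le1-q_k/2$. Because $\xi_k$ is centered, the Cauchy--Schwarz inequality gives
\[
|v_k'(s)|=\big|\E\big[\xi_k(e^{is\xi_k}-v_k(s))\big]\big|\le\sigma_k\sqrt{q_k(s)}\le q_k(s)/4+\sigma_k^2.
\]
The other three terms of $\|v_k\|_s$ add up to at most $\sigma_k^2+\E\xi_k^4$, since $|v_k^{(j)}|\le\E|\xi_k|^j$. By \eqref{eq:algebra},
\begin{equation}\label{eq:global}
\|\psi\|_s\le\prod_k\big(1-q_k(s)/4+2\sigma_k^2+\E\xi_k^4\big)\le e^{3-Q(s)/4}.
\end{equation}

Let $\eta_k$ be the difference of two independent copies of $\xi_k$. Then $\E\eta_k^2=2\sigma_k^2$, $\E\eta_k^4\le8\E\xi_k^4$, and $q_k(s)=\E(1-\cos s\eta_k)=\frac12\E|1-e^{is\eta_k}|^2$. The bound $1-\cos y\ge y^2/2-y^4/24$ and the triangle inequality give, respectively,
\begin{gather}
Q(s)\ge s^2-\delta s^4/3\ge s^2/2\quad\text{for }|s|\le T,\label{eq:Q}\\
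Q(s-s')\le2Q(s)+2Q(s')\quad\text{for all }s,s'.\notag
\end{gather}
Let $s_m$ minimize $Q$ on $[mT,(m+1)T]$. On that interval $4Q(s)\ge Q(s-s_m)\ge(s-s_m)^2/2$. As $Q$ is even, \eqref{eq:global} yields
\begin{equation}\label{eq:high}
\int_{|s|>T}\frac{\|\psi\|_s}{s^2}\,ds\le C\sum_{m\ge1}\frac1{(mT)^2}\int_\R e^{-(s-s_m)^2/32}\,ds\le C\delta.
\end{equation}

\paragraph{Step 3: the Edgeworth term.} We claim that
\begin{equation}\label{eq:claim}
\|r\|_s\le C\delta+\|\psi\|_s\,\mathbf 1\{|s|>T\}\qquad\text{for all }s\in\R.
\end{equation}
Fix $s$ and put $\rho=1+|s|$, so that $\|g\|_s\le C\rho^4e^{-s^2/2}$ and $\|p\|_s\le\sqrt\delta\rho^3$.

If $\delta\rho^6>1$, no cancellation is needed. We have $\|g(1+p)\|_s\le C\rho^7e^{-s^2/2}\le C\rho^{-6}\le C\delta$. If also $|s|\le T$, then \eqref{eq:global} and \eqref{eq:Q} give $\|\psi\|_s\le Ce^{-s^2/8}\le C\rho^{-6}\le C\delta$.

If $\delta\rho^6\le1$, then $|v_k-1|\le\sigma_k^2\rho^2/2\le1/2$ on $[-\rho,\rho]$. There we can write $\psi=ge^\ell$, with $\ell(u)=u^2/2+\sum_k\log v_k(u)$. The function $\ell-p$ and its first three derivatives vanish at zero. Its fourth derivative is
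\[
\sum_k\left[\frac{v_k^{(4)}}{v_k}-\frac{4v_k'''v_k'+3(v_k'')^2}{v_k^2}+\frac{12v_k''(v_k')^2}{v_k^3}-\frac{6(v_k')^4}{v_k^4}\right],
\]
which has modulus at most $C\delta$, because $|v_k|\ge1/2$ and $|v_k^{(j)}|\le(\E\xi_k^4)^{j/4}$. Taylor's formula gives $\|\ell-p\|_s\le C\delta\rho^4$, and hence $\|\ell\|_s\le C\sqrt\delta\rho^3\le C$. Since $r=g\,[(\ell-p)+(e^\ell-1-\ell)]$, it follows from \eqref{eq:algebra} that
\[
\|r\|_s\le\|g\|_s\big(\|\ell-p\|_s+\|\ell\|_s^2e^{\|\ell\|_s}\big)\le C\delta\rho^{10}e^{-s^2/2}\le C\delta.
\]
This proves \eqref{eq:claim}.

Inserting \eqref{eq:claim} into \eqref{eq:inv} and using \eqref{eq:high} proves \eqref{eq:exp}. Integration over $t\ge0$ gives \eqref{eq:expint}. \qed

\section{Proof of Corollary~\ref{cor:vec}}\label{app:cor}
If $\sigma_\omega=0$, then $D(\pm\omega,\cdot)=0$. Otherwise apply Theorem~\ref{thm:exp} to $\xi_k=\ip{\omega}{X_k}/(\sigma_\omega\sqrt n)$, for which
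\[
D(\omega,u)=\sigma_\omega\Delta_{n,\mathrm{ReLU}}(u/\sigma_\omega),\qquad\gamma=\frac{\E\ip{\omega}{X_1}^3}{\sigma_\omega^3\sqrt n},\qquad\delta=\frac{\E\ip{\omega}{X_1}^4}{\sigma_\omega^4n}.
\]
By \eqref{eq:exp}, $\int_0^\infty|D(\omega,u)|\,du\le\sigma_\omega^2\big(|\gamma|/(6\sqrt{2\pi})+C\delta\big)$. The same bound holds for $-\omega$, so \eqref{eq:Delta} gives \eqref{eq:clt}.

Under the additional assumption, $\delta\le L/n$. As $\E\ip{\omega}{W}_+=\sigma_\omega/\sqrt{2\pi}$, the case $t=0$ of \eqref{eq:exp} gives
\[
\big|\E\ip{\omega}{W_n}_+-\E\ip{\omega}{W}_+\big|\le\frac{CL}{n}\,\E\ip{\omega}{W}_+.
\]
Following \citet{K23}, average over $\omega$ in the unit sphere. By rotation invariance and homogeneity, the average of $\ip{\omega}{x}_+$ is $|x|$ times a positive constant that depends only on $d$. This constant cancels, and \eqref{eq:norm} follows. \qed

\end{document}
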